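# Linear classifiers are learnable in polynomial time under unknown attribute noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classifiers over uniformly distributed binary attributes. Each attribute is flipped independently at its own unknown rate (Asy-In noise), and error is measured on clean data. To our knowledge, only weak learning was known in this setting. We show that for every fixed accuracy, and every fixed bound below $1/2$ on the rates, all linear classifiers can be learned in time polynomial in the number of attributes. No clean examples are used, and nothing is assumed about the margin or the weights. By contrast, minimizing the $0$-$1$ or squared loss fails with two attributes, and the corresponding problem with Gaussian attributes has no solution.

## 1 Introduction

Binary attributes are often recorded by devices of unequal and unknown reliability. Petety, Tripathi and Hemachandra (2019) call this asymmetric independent (Asy-In) attribute noise. They look for ways of fitting a linear classifier to such data that need no knowledge of the rates and lose nothing on clean data. They leave dimensions above two open.

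The model goes back to Shackelford and Volper (1988). Decatur and Gennaro (1995) handle unequal rates that are known. When the rates are unknown, Goldman and Sloan (1995) show that distribution-free learning is impossible, even for a single literal. Cheraghchi et al. (2021) show that, with correlated attributes, even a list of candidate hypotheses for majorities must be exponentially long. Some assumption on the distribution is therefore necessary, and the standard one is uniformity (Bshouty, Jackson and Tamon, 2003).

Under the uniform distribution, known rates can be divided out of the Chow parameters, which determine the classifier (O'Donnell and Servedio, 2011; De et al., 2014). For unknown rates, the closest result is that of Jackson (2006), who proves that linear classifiers are *weakly* learnable.

Our contribution is a polynomial-time algorithm that reaches any prescribed accuracy with unknown rates. It relies on the attributes being non-Gaussian, a principle familiar from errors-in-variables regression (Reiersøl, 1950). Here the non-Gaussian signal vanishes as the dimension grows, and it can be much smaller than the lattice effects caused by integer weights.

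## 2 Problem description

Let $x$ be uniform on $\{-1,1\}^n$. A linear classifier is $f(x)=\mathbf 1[s(x)\ge0]$, where $s(x)=w\cdot x-\theta$. Let $D$ be the distribution of $(x,f(x))$. The clean risk of a classifier $g$ is $R_D(g)=\Pr[g(x)\ne f(x)]$.

Under **Asy-In noise**, attribute $j$ is flipped independently with probability $p_j<1/2$. This gives the corrupted distribution $\tilde D$ of $(\tilde x,f(x))$. We put $\rho_j=1-2p_j$, assume $\rho_j\ge\gamma>0$, and call $(f,\rho)$ a **model**. The learner knows $\gamma$ but not $\rho$.

The following is the robustness notion of Petety et al., specialized to this setting.

**Definition 1.** A scheme that maps $\tilde D$ to a classifier $g$ is *attribute noise robust* if $R_D(g)=0$ for every model.

For a function $\varphi$ on the cube with Fourier coefficients $\hat\varphi(S)$, define its **noisy polynomial**
$$\varphi^\sharp(z)=\sum_S\hat\varphi(S)\prod_{j\in S}\rho_jz_j .$$
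For real $z$ with $\|z\|_\infty\le1$, this is the mean of $\varphi$ when the $x_j$ are independent with means $\rho_jz_j$. The polynomial $h=f^\sharp$ is observable, since
$$h(z)=\mathbb E\Big[f(x)\prod_j(1+z_j\tilde x_j)\Big].\tag{1}$$
The clean Chow vector is $\hat f=(\mathbb E[fx_j])_j$. Its observable counterpart is $\chi=(\rho_j\hat f_j)_j$.

We write $|\cdot|$ for the Euclidean norm. For a multilinear polynomial $F$ with coefficients $F_S$, let $\|F\|_*^2=\sum_S4^{-|S|}F_S^2$. By Cauchy–Schwarz,
$$|F(z)|\le e^{2|z|^2}\|F\|_* .\tag{2}$$

## 3 Attribute noise robust learning schemes

We begin with a counter example for the usual losses (Example 1), and then show that a robust scheme nevertheless exists in every dimension (Theorem 1). Proofs and details of the examples are in the Supplementary material.

**Example 1.** Let $n=2$, let $f$ be the conjunction of the two attributes, and let $p_1=p_2=0.3$. Minimizing the corrupted $0$-$1$ risk or the corrupted squared risk gives a constant classifier with clean risk $1/4$. In particular, the two-dimensional robustness of the $0$-$1$ loss stated in Theorem 2 of Petety et al. does not hold for all distributions and rates.

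A function is *unate* if it is nondecreasing or nonincreasing in each attribute. Every linear classifier is unate.

**Theorem 1.** *Let $f\neq f'$ be unate $\{0,1\}$-valued functions of $n$ attributes. Let $h,h'$ be their noisy polynomials for any $\rho,\rho'\in[\gamma,1]^n$. Then $\|h-h'\|_*\ge e^{-2n/\gamma^2}$. Hence the scheme that returns the classifier of any model reproducing $\tilde D$ is attribute noise robust.*

This gap is exponentially small, so it does not give an efficient learner. The next example shows that the gap must shrink with $n$, even between classifiers that are far apart.

**Example 2.** Split the attributes into two halves. One model has $(w_j,\rho_j)=(2,\frac12)$ on the first half and $(1,1)$ on the second. The other model exchanges the halves. Both have $\theta=0$. The two classifiers disagree on about $20\%$ of the inputs, but their corrupted distributions are within $O(n^{-1/2})$ in total variation. With Gaussian attributes and Gaussian noise, the corrupted distributions are identical.

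Our main result is that binary attributes still leave enough information, and that it can be extracted efficiently.

**Theorem 2.** *For all $\varepsilon,\gamma\in(0,1)$ there are a constant $C$ and a randomized algorithm with the following property. For every $n$, every linear classifier $f$ and all unknown rates $p_j\le(1-\gamma)/2$, the algorithm uses only examples from $\tilde D$ and runs in time $Cn^C$. With probability at least $9/10$, it outputs a linear classifier $g$ with $R_D(g)\le\varepsilon$.*

**Remark 1.** The algorithm estimates $\hat f$. Coarse statistics determine its large entries and its norm. By Example 2, they do not determine how the norm is shared among the small entries. If the small weights have size $\tau$, that information lies in terms of order $\tau^2$, while lattice effects can have order $\tau$.

To recover it, we construct observable symmetric matrices $M(y)$. For $b=(w_j/\rho_j)_j$, the vector $M(y)b$ is close to a known affine function of $b$. The lattice error in this relation stays bounded as the test vector $y$ grows, while the signal grows with $y$. This gives convex constraints on the unknown $b$. For any other solution $v$, the identity $v\cdot M(y)b=b\cdot M(y)v$ forces $\chi_j(b_j-v_j)$ to be nearly constant over the small entries. The norm of $\hat f$ then fixes the constant.

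## 4 Looking forward

The exponent in Theorem 2 depends on $\varepsilon$ and $\gamma$. It comes partly from a compactness argument, so we have no explicit bound on it, and the algorithm is not meant to be practical. It remains open whether time $\mathrm{poly}(n,1/\varepsilon)$ is possible. Extensions to independent attributes with unknown biases, and to simultaneous label noise, would also be of interest.

## References

- Bshouty, N., Jackson, J., and Tamon, C. (2003). Uniform-distribution attribute noise learnability. *Information and Computation*, 187.
- Cheraghchi, M., Grigorescu, E., Juba, B., Wimmer, K., and Xie, N. (2021). List learning with attribute noise. *AISTATS*.
- De, A., Diakonikolas, I., Feldman, V., and Servedio, R. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61.
- Decatur, S. and Gennaro, R. (1995). On learning from noisy and incomplete examples. *COLT*.
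- de la Vega, W. F., Karpinski, M., Kannan, R., and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*.
- Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM J. Computing*, 39.
- Goldman, S. and Sloan, R. (1995). Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49.
- Jackson, J. (2006). Uniform-distribution learnability of noisy linear threshold functions with restricted focus of attention. *COLT*.
- O'Donnell, R. and Servedio, R. (2011). The Chow parameters problem. *SIAM J. Computing*, 40.
- Petety, A., Tripathi, S., and Hemachandra, N. (2019). Attribute noise robust binary classification. arXiv:1911.07875.
- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.
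- Servedio, R. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16.
- Shackelford, G. and Volper, D. (1988). Learning $k$-DNF with noise in the attributes. *COLT*.

---

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 1

Suppose $f$ and $f'$ depend on some $x_j$ in opposite directions. The coefficients of $z_j$ then have opposite signs and size at least $\gamma2^{-n}$, which gives the bound. So we may assume that both functions are nondecreasing.

Say $f(x)=1$ and $f'(x)=0$, and let $S=\{j:x_j=1\}$. Then $f$ is identically $1$ once the coordinates in $S$ equal $1$. Likewise $f'$ is identically $0$ once the coordinates outside $S$ equal $-1$. The same holds for their multilinear extensions.

Take $z_j=1/\rho_j$ on $S$ and $z_j=-1/\rho_j'$ outside $S$. Then $h(z)=1$ and $h'(z)=0$, and (2) finishes the proof. ∎

The same argument proves the following variant.

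$(\ast)$ *If two unate $[0,1]$-valued functions have the same noisy polynomial, there is no point where one equals $1$ and the other equals $0$.*

### A.2 Proof of Theorem 2

Given a set $H$ of coordinates (the *head*), let $T$ be its complement, and call $\ell(x_H)=w_H\cdot x_H-\theta$ the *offset*. Put
$$a_j=\rho_jw_j,\qquad b_j=w_j/\rho_j,\qquad s_{-j}=s-w_jx_j .$$
Let $\Phi$ be the standard normal distribution function. Besides standard tools, we use three published results.

**Fact 1** (De et al., 2014). For every $\varepsilon$ there is $\varepsilon'>0$, independent of $n$, with the following property. From any vector within Euclidean distance $\varepsilon'$ of $(\mathbb Ef,\hat f)$, one can compute in polynomial time, with probability $0.99$, a linear classifier of clean risk at most $\varepsilon$.

**Fact 2** (the critical index; Servedio, 2007; Diakonikolas et al., 2010). For every $\alpha>0$ there is $L$ such that every linear classifier has a head $H$, with $|H|\le L$, of one of two kinds.

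- *Junta case:* $f$ differs from a linear classifier of $x_H$ on at most an $\alpha$ fraction of inputs.
- *Regular case:* $w_T\ne0$, with $|w_j|\le\alpha|w_T|$ on $T$ and $|w_j|\ge\alpha|w_T|$ on $H$.

**Fact 3** (Hoffman, 1952). A point that violates each constraint of a feasible linear system by at most $e$ is within $O(e)$ of a solution. The constant depends only on the coefficient matrix.

#### Step 1: Smoothing

We use Esseen's device of smoothing with a band-limited kernel. For $A\ge1$ and $0<\tau\le1$, call $w$ *$(A,\tau)$-spread* if
$$\sum_{|w_j|\le A\tau}w_j^2\ge1/A .$$
Fix an even Schwartz function $\psi$ with integral $1$ whose Fourier transform is supported in $[-1/A,1/A]$. Define $\Psi$ and $\Psi_1$, both vanishing at $-\infty$, by $\Psi'(t)=\psi(t/\tau)/\tau$ and $\Psi_1'=\Psi$. Then $\mathbf 1[t\ge0]-\Psi(t)$ and $(t_+-\Psi_1(t))/\tau$ are both $O((1+|t|/\tau)^{-3})$.

Let $\|\varphi\|_k^2=\sum_{|S|\le k}\hat\varphi(S)^2$.

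**Lemma 1.** *Let $w$ be $(A,\tau)$-spread, and let $i,k\ge1$. The following hold with constants depending only on $A,i,k$. They also hold with $s_{-j}+r$ in place of $s$, for any $j$ and any real $r$.*

*(a) $\|\Psi^{(i)}(s)\|_k=O(1)$ and $\|(t\Psi')^{(i-1)}(s)\|_k=O(\tau)$. Hence $\|s\Psi^{(i)}(s)\|_k=O(1)$.*

*(b) If $|N(t)|\le(1+|t|/\tau)^{-2}$, then $\|N(s)\|_k=O(\tau)$.*

*(c) For such $N$, let $F=N(s)^\sharp$ and $\|z\|_\infty\le1/4$. Then $|F(z)|+|\nabla F(z)|$ is $O(\tau)$ for real $z$, and $O(\tau e^{2|z|^2})$ for complex $z$.*

*Proof.* We may assume that $\tau$ is small, since otherwise the conditional bounds below hold pointwise. Split the coordinates with $|w_j|\le A\tau$ into $k+1$ blocks, each with $\sum w_j^2=\Omega(1)$. Deleting one coordinate does not affect this.

The sum over one block has characteristic function of modulus at most $e^{-\Omega(t^2)}$ for $|t|\le1/(A\tau)$. By Fourier inversion, the average of $\Psi^{(i)}(s)$ over one block is $O(1)$, whatever the other coordinates are. The same argument with the kernel $t\psi(t)$ gives $O(\tau)$ for $(t\Psi')^{(i-1)}(s)$.

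By Berry–Esseen, a block sum falls in any interval of length $\tau$ with probability $O(\tau)$. This holds even when its coordinates have means in $[-\frac14,\frac14]$. So the average of $|N(s)|$ over one block is $O(\tau)$.

A polynomial of degree $k$ and unit $L^2$ norm is a sum of $k+1$ polynomials of norm at most $1$, each independent of one block. Pairing with these proves (a) and (b).

For (c), use two blocks and write $F(z)=\mathbb E[N(s)\prod_l(1+\rho_lz_lx_l)]$. The modulus of the product is a product density with means in $[-\frac14,\frac14]$, times a constant factor. This factor is $1$ for real $z$ and at most $e^{|z|^2}$ in general.

Differentiating along a unit vector $v$ inserts the sum $\sum_lv_l\rho_lx_l/(1+\rho_lz_lx_l)$. Split this sum into two parts, each independent of one block. Under the product density, each part has variance $O(1)$. Its mean is $0$ for real $z$ and $O(|z|)$ in general. Averaging $|N(s)|$ over the free block finishes the proof. ∎

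Put $\omega=\mathbb E\Psi'(s)$. We have $\mathbb E[x_j\Psi(s)]=\frac12\int_{-w_j}^{w_j}\mathbb E\Psi'(s_{-j}+r)\,dr$, and the integrand is $O(1)$-Lipschitz in $r$. Applying (b) to $f-\Psi(s)$ gives
$$\hat f_j=\omega w_j+O(w_j^2)+e_j,\qquad |e|=O(\tau).\tag{3}$$

**Lemma 2.** *Suppose $|w_T|=1$ and $|w_j|\le\alpha$ on $T$. Let $\omega_0=\mathbb E\Phi'(\ell)$. Then $|\hat f_T-\omega_0w_T|=O(\alpha)$, with an absolute constant.*

*Proof.* By (3) with $A=1$ and $\tau=\alpha$, we have $|\hat f_T-\omega w_T|=O(\alpha)$. Hence $\omega=\mathbb E[f\,w_T\cdot x_T]+O(\alpha)$. This equals $\omega_0+O(\alpha)$ by the non-uniform Berry–Esseen bound. ∎

#### Step 2: The large Chow parameters and the norm

**Proposition 1.** *For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $\gamma$, such that any two models with $\|h-h'\|_*\le\delta'$ satisfy*
$$\max_j|\hat f_j-\hat f'_j|\le\delta,\qquad\big||\hat f|^2-|\hat f'|^2\big|\le\delta .$$

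*Proof.* Take a sequence of pairs of models with $\|h-h'\|_*\to0$. It suffices to show that both quantities tend to $0$ along a subsequence.

Pad with zero weights. Order the coordinates so that, for every $k$, the first $2k$ contain the $k$ largest $|w_j|$ and the $k$ largest $|w'_j|$. Since $|\hat f_j|$ is nondecreasing in $|w_j|$, we have $|\hat f_j|,|\hat f'_j|\le k^{-1/2}$ for $j>2k$.

Pass to a subsequence along which the countably many quantities below converge in $[-\infty,\infty]$. Let $F_k=\lim\mathbb E[f\mid x_1,\dots,x_k]$. Call the sequence $f$ *rigid* if $\Pr[0<F_k<1]\to0$ as $k\to\infty$.

If $f$ and $f'$ are both rigid, then $(\ast)$ applied to $F_k,F'_k$ gives $\Pr[f\ne f']\to0$, and we are done. So assume that $f$ is not rigid.

*The limit of $f$.* Let $r_k=|w_{>k}|$, which is nonzero since $f$ is not rigid. Suppose that for every $k$ there were $k'$ with $r_{k'}/r_k\to0$. Then for every $m$ we could find $k$ and $j_1,\dots,j_m\le k$ with
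$$|w_{j_1}|\gg\dots\gg|w_{j_m}|\gg r_k .$$
For each setting of the other coordinates up to $k$, at most one of the $2^m$ sign patterns would leave an offset that is $O(r_k)$. This would give $\Pr[0<F_k<1]\le2^{-m}$, making $f$ rigid.

So for all large $k$ we may take $H=\{1,\dots,k\}$ and normalize $r_k=1$, and every later $r_{k'}$ has a positive limit. Then $\ell\to\ell^*$ with values in $[-\infty,\infty]$, and $w_j\to w_j^*$ for $j>k$. By Lindeberg's theorem, $w_T\cdot x_T$ converges in law to
$$Z=\sum_{j>k}w_j^*x_j+\sigma G,\qquad\sigma^2=1-\sum_{j>k}(w_j^*)^2,$$
where $G$ is an independent standard Gaussian.

Either $\sigma>0$ or infinitely many $w_j^*$ are nonzero, so $Z$ has no atoms. Hence $F_{k'}=\Pr[\ell^*+Z\ge0\mid x_1,\dots,x_{k'}]$. Since $f$ is not rigid, $\ell^*$ takes a finite value, and either $\sigma>0$ or $\sum_j|w_j^*|=\infty$.

*Shifting the threshold.* In both cases, for each $\alpha>0$ there are eventually vectors $z$ supported on $T$ with $\|z\|_\infty\le\alpha$, $|z|=O_\alpha(1)$ and $a\cdot z=1$. If $\sigma>0$, take a multiple of $w_{>k'}$ for large $k'$. Otherwise take a multiple of the signs of $w_{k+1},\dots,w_{k'}$. By a diagonal argument we can have $\|z\|_\infty\to0$, with $|z|$ growing as slowly as we wish.

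Fix $r\in\mathbb R$ and a finitely supported $\zeta$ with entries in $(-1,1)$. Under the natural coupling, changing the means from $\rho_j\zeta_j$ to $\rho_j(\zeta_j+rz_j)$ changes $s$ by $r$ plus a centered term of variance $O(\|z\|_\infty)$. Therefore
$$\lim h(\zeta+rz)=\Pr\nolimits_{\rho\zeta}[\ell^*+Z+r\ge0].\tag{4}$$
The right side is continuous, nondecreasing and nonconstant in $r$. By (2) and the slow growth of $|z|$, the sequence $h'(\zeta+rz)$ has the same limit.

The tilt $rz$ does not affect the limit law of finitely many coordinates. By Cauchy–Schwarz, it raises a probability $q$ to at most $e^{r^2|z|^2}\sqrt q$. If $f'$ were rigid, then for slowly growing $|z|$ the limit of $h'(rz)$ would not depend on $r$. So $f'$ is not rigid either, and we use the same large $k$ for both sequences.

*Comparing the limits.* Let $c=\lim a'\cdot z$. If $c$ were infinite, $\lim h'(rz)$ would jump at $r=0$. If $c\le0$, it would be nonincreasing. So $0<c<\infty$, and we rescale $(w',\theta')$ to make $c=1$.

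By (4), $\ell^*+Z$ under means $\rho\zeta$ has the same law as $\ell'^*+Z'$ under means $\rho'\zeta$. The finite part of the first law has characteristic function
$$\Theta(t)\,e^{-\sigma^2t^2/2}\prod_{j>k}\big(\cos w_j^*t+i\rho_j\zeta_j\sin w_j^*t\big).$$
Here $\Theta$ is a trigonometric polynomial depending on $\zeta_H$, with $\Theta(0)>0$.

Varying $\zeta_j$ gives $\rho_j\tan(w_j^*t)=\rho'_j\tan(w_j'^*t)$ near $t=0$. The coefficients of $t$ and $t^3$ then give $w_j^*=w_j'^*$.

Now take $\zeta_T=0$ and cancel the products. By analyticity, $\Theta e^{-\sigma^2t^2/2}=\Theta'e^{-\sigma'^2t^2/2}$ on $\mathbb R$. A nonzero trigonometric polynomial is bounded and does not tend to $0$. Hence $\sigma=\sigma'$ and $\Theta=\Theta'$.

Thus $\ell^*$ and $\ell'^*$ have the same law for every $\zeta_H$. Theorem 1, applied to $\mathbf 1[\ell^*\ge r]$ and $\mathbf 1[\ell'^*\ge r]$ for all $r$, gives $\ell^*=\ell'^*$. It follows that $F_{k'}=F'_{k'}$ for all $k'$, and so $\max_j|\hat f_j-\hat f'_j|\to0$.

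It remains to compare $|\hat f_{>k'}|$ with $|\hat f'_{>k'}|$. If $\sigma=0$, then $\mathbb E[F_{k'}(1-F_{k'})]\to0$ as $k'\to\infty$, so both limits tend to $0$. If $\sigma>0$, apply Lemma 2 with head $\{1,\dots,k'\}$. It expresses both limits through $(\ell^*,w^*,\sigma)$, up to an error that vanishes as $k'\to\infty$. ∎

**Proposition 2.** *For fixed $\delta$, every $\hat f_j$ and $|\hat f|^2$ can be estimated within $\delta$ in polynomial time.*

*Proof.* By Proposition 1, it suffices to find a model with $\|h-h'\|_*$ below a given constant, and to estimate its Chow vector by simulation. For a given model this distance can be estimated in polynomial time, since only coefficients of bounded degree matter. So we only need a polynomial-size list that contains a close model.

Take $\alpha$ small and $L$ as in Fact 2. List all models of the following form.

- The head $H$ has size at most $L$.
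- The tail weights $w'_T$ are $0$ or $\chi_T/|\chi_T|$.
- The entries of $\rho'$ lie on a fine grid and are equal on $T$.
- The pair $(w'_H,\theta')$ comes from a fixed finite set. This set represents every linear classifier on $H$, and its offset functions form a fine net of all offset functions in the compact space $[-\infty,\infty]^{2^{|H|}}$.

The list covers the junta case, since $\|\varphi^\sharp\|_*^2\le\mathbb E\varphi^2$. In the regular case, normalize $|w_T|=1$. If $\omega_0\le\sqrt\alpha$, then most offsets are large and $f$ is close to $\mathbf 1[\ell\ge0]$, which is covered too.

Otherwise Lemma 2 gives $\chi_T/|\chi_T|=a_T/|a_T|+O(\sqrt\alpha)$. Now $\|F\|_*$ is the $L^2$ norm of $F(x/2)$ for uniform $x$. By Berry–Esseen,
$$h(x/2)=\mathbb E\,\Phi\!\left(\frac{\ell+a_T\cdot x_T/2}{\sqrt{1-|a_T|^2/4}}\right)+O(\alpha),$$
where the expectation is over head coordinates with means $\rho_jx_j/2$. Consider the listed model that approximates the true head and has $\rho'_j\approx|a_T|$ on $T$. It satisfies the same formula, up to an $L^2$ error that vanishes with $\alpha$ and the mesh. ∎

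#### Step 3: Locating the weights

Let $I_u=\{j:|\chi_j|\le u\}$. In Steps 3 and 4 we assume that
$$\sum_{j\in I_\tau}\chi_j^2\ge\eta^2\quad\text{for some }\tau\le\tau_0 .\tag{5}$$
This implies $\tau\ge\eta/\sqrt n$.

The constants are chosen in the order $\eta,K,d,\tau_0$, with $\tau_0$ small enough in terms of the others. **From now on, $C$ and $O(\cdot)$ depend only on $\eta$ and $\gamma$ unless stated otherwise.**

**Lemma 3.** *There is $u_0=\Omega(1)$ such that the following holds for $H=\{j:|\chi_j|>u_0\}$, after rescaling $(w,\theta)$. The vector $w$ is $(O(1),\tau)$-spread, $\omega=1$, $|w_T|=O(1)$, and some offset is $O(1)$. Moreover, for $\tau\le u\le u_0$,*
$$\max_{j\in I_u}|w_j|=O(u),\qquad|(w-\hat f)_{I_u}|=O(u),\qquad\max_{j\in I_u}|w_j-\hat f_j|=O(\tau+u^2).\tag{6}$$
*The last two bounds also hold for $a-\chi$.*

*Proof.* Begin with the head $H$ from Fact 2, for a small $\alpha$. It contributes at most $L\tau_0^2$ to (5), so $|\hat f_{I_\tau\cap T}|\ge0.9\eta$. This excludes the junta case. Normalize $|w_T|=1$. Lemma 2 then gives $\eta/2\le\omega_0\le1$.

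The coordinates of $T$ with $|\hat f_j-\omega_0w_j|>|\hat f_j|/2$ have $\sum\hat f_j^2=O(\alpha^2)$. The remaining coordinates of $I_\tau\cap T$ satisfy $|\hat f_j|/2\le|w_j|\le3|\hat f_j|/\eta$. So $w$ is $(A,\tau)$-spread with $A$ independent of $\alpha$.

Thus (3) holds at scale $\tau$, with constants independent of $\alpha$. Comparison with Lemma 2 gives $\omega=\omega_0+O(\alpha+\tau)\ge\eta/3$. For small $\alpha$, the term $O(w_j^2)$ in (3) is at most $\omega|w_j|/2$ on $T$. Hence $|w_j|=O(|\chi_j|+\tau)$ on $T$.

Now let $j\in H$, say with $w_j\ge\alpha$. Flipping $x_j$ changes $f$ if $x_j=1$ and $0\le s<\alpha$, or if $x_j=-1$ and $-\alpha\le s<0$. Replacing the indicators by $\Psi$ and using Lemma 1, these events have total probability $\alpha\omega+O(\alpha^2+\tau)\ge\alpha\eta/6$. So $|\chi_j|>u_0$ for a constant $u_0>0$.

Enlarge $H$ as in the statement. Rescale $s$ and the argument of $\Psi$ together so that $\omega=1$. Then (6) follows from (3). If every offset were large, $f$ would be close to a function of $x_H$, contradicting (5). ∎

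Define the observable vector $\xi=\chi_{I_\tau}/|\chi_{I_\tau}|^2$. It satisfies $|\xi|=O(1)$, $\|\xi\|_\infty=O(\tau)$ and $a\cdot\xi=1+O(\tau)$.

The head has bounded size, but its weights may be arbitrarily large. The next lemma locates them.

**Lemma 4.** *In polynomial time one can find $b^0$, with $|b^0|=O(\sqrt{\log(1/\tau)})$, that has the following property. After a change of $(w_H,\theta)$ that alters $f$ on at most a $\tau^{10}$ fraction of inputs, $|b-b^0|=O(1)$.*

*Proof.* Let $\Lambda=C_1\sqrt{\log(1/\tau)}$ with $C_1$ large. Consider a triple $(w',\theta',\rho')$ on $H$, with offset $\ell'$. Let $h'_r$ be the noisy polynomial of $\mathbf 1[\ell'+r\ge0]$, and let $m'(r)=\min_{x_H}|\ell'+r|$. Define $h_r$ and $m(r)$ in the same way for the true triple.

Search a grid of mesh $\Lambda^{-3}$, with $|w'|,|\theta'|=O(\Lambda)$, for a triple such that
$$|h(z_H+r\xi)-h'_r(z_H)|\le Ce^{-m'(r)^2/C}+\Lambda^{-2}\tag{7}$$
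for all $z_H\in\{-1,1\}^H$ and all integers $|r|\le2\Lambda$.

*The search succeeds.* By Hoeffding's inequality, the true triple satisfies (7) without the last term. By Fact 3 applied at the origin, there is a pair $(w',\theta')$ of size $O(\Lambda)$ whose offset agrees with $\ell$ after clipping to $[-3\Lambda,3\Lambda]$. For this pair and the true rates, $h'_r=h_r$, and either $m'(r)=m(r)$ or both are at least $\Lambda$. Rounding to the grid changes $h'_r$ by $O(\Lambda^{-3})$ unless $m'(r)\le1$, in which case (7) is trivial.

*Any triple satisfying (7) is suitable.* Let $\bar m(r)=\min(m(r),m'(r))$. The coefficients of $h_r$ and $h'_r$ differ by $O(e^{-\bar m(r)^2/C}+\Lambda^{-2})$. When $\bar m(r)$ exceeds a constant, Theorem 1 gives $\mathbf 1[\ell+r\ge0]=\mathbf 1[\ell'+r\ge0]$.

There are $O(1)$ offsets. So every subinterval of $[-2\Lambda,2\Lambda]$ of length $\lambda\ge C$ contains an integer $r$ with $\bar m(r)=\Omega(\lambda)$. It follows that $\ell$ and $\ell'$ differ by $O(1)$ after clipping to $[-2\Lambda,2\Lambda]$.

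Start from a head setting where both offsets are $O(1)$. Flipping coordinate $j$ moves $\ell'$ by $2|w_j'|=O(\Lambda)$. If $|w'_j|$ exceeds a constant, there is therefore an $r$ with $\bar m(r)=\Omega(|w'_j|)$ at which the common classifier depends on $x_j$. Comparing the coefficients of $z_j$ gives
$$|\rho_j-\rho_j'|=O\big(e^{-w_j'^2/C}+\Lambda^{-2}\big).$$
In all cases, $w_j'/\rho_j-w_j'/\rho_j'=O(1)$.

Finally, Fact 3 lets us move $(w',\theta')$ by $O(1)$ so that its offset agrees with $\ell$ after clipping to $[-\Lambda,\Lambda]$. Take the result as the new $(w_H,\theta)$. By Hoeffding's inequality, $f$ changes on at most a $\tau^{10}$ fraction of inputs. Set $b_j^0=w_j'/\rho_j'$ on $H$ and $b^0_j=0$ on $T$. ∎

In Step 4 we analyze the modified classifier. The tail weights are unchanged, and now $\omega=1+O(\tau)$. The coefficients of $h$ move by at most $\tau^5$ in $\ell^2$. This changes the constraints below by at most $\tau^4$, which is absorbed in their bounds.

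#### Step 4: A convex program for the small weights

Write $\partial_y=\sum_jy_j\partial_j$. Define the observable quantities
$$R_j=\partial_jh,\qquad B=\partial_\xi h,\qquad U_j=R_j/B,\qquad\nu=-\nabla(\partial_\xi B/B)(0).$$
The quotients are power series at $z=0$, where $B(0)=1+O(\tau)$. Let $[F]_d$ denote the Taylor polynomial of $F$ of degree $d$. For $y,v\in\mathbb R^n$, put
$$M_d(y)=\sum_jy_j\int_0^1[\nabla^2U_j]_d(\lambda y)\,d\lambda,$$
$$\mathrm{Res}_d(y,v)=M_d(y)v-(y_j\chi_j^2)_j-\tfrac13\Big(\sum_jy_j\chi_j^2v_j\Big)\nu .$$
The matrix $M_d(y)$ is symmetric. We measure residuals in the norm $|r|_\circ=(|r|^2+(r\cdot b^0)^2)^{1/2}$. Let
$$\mathcal Y=\{y\in\mathbb R^{I_{K\tau}}:\ y\cdot\chi=0,\ |y_j|\le K|\chi_j|\text{ for all }j\}.$$

The program consists of the following convex constraints on $v$.

- **(P1)** $|v-b^0|\le C_2$ and $|\nu\cdot v-1|\le C_2\tau$.
- **(P2)** $|\mathrm{Res}_0(y,v)|_\circ\le C_2(u\tau+u^3)$ for every $u=2^iK\tau\le2\tau_0$ with $i\ge1$, and every unit $y\in\mathbb R^{I_u}$ with $y\cdot\chi=0$.
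- **(P3)** The coefficients of the polynomial $\mathrm{Res}_d(\cdot,v)$ on $\mathbb R^{I_{K\tau}}$, measured in $|\cdot|_\circ$, have $\ell^2$ norm at most $C_3\tau^2$.
- **(P4)** $|\mathrm{Res}_d(y,v)|_\circ\le C_2\tau^2$ for every $y\in\mathcal Y$.

**Lemma 5.** *There is $C_2$, independent of $K$, such that for every $K$ there are $d$ and $C_3$ for which $v=b$ satisfies (P1)–(P4), once $\tau_0$ is small enough.*

*Proof.* Checking one coordinate at a time gives, for every $\varphi$,
$$(s\varphi)^\sharp=\sum_l(b_l-a_lz_l^2)\,\partial_l\varphi^\sharp+(a\cdot z-\theta)\,\varphi^\sharp .\tag{8}$$

*A norm on power series.* Fix $u\in[\tau,u_0]$ and let $I=I_u$. To control derivatives along the long vector $b_H$, introduce a variable $\mu$. Identify each $\varphi^\sharp$ with $(1-\mu\theta)\,\varphi^\sharp(z+\mu b_H)$. The factor $1-\mu\theta$ cancels in all the quotients that we estimate.

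Call $z_l$ *inner* if $l\in I$. Call $\mu$ and the other $z_l$ *outer*. Let $\|F\|$ be the $\ell^2$ norm of the coefficients of $F$ that have degree at most $k$ in the inner variables and at most $1$ in the outer ones. Estimates of power series refer to this norm. They hold for every fixed $k$, with constants depending on $k$. We write $F_j=O_2(e)$ if $\sum_{j\in I}\|F_j\|^2=O(e^2)$.

A monomial of bounded degree has boundedly many factorizations. Therefore:

- $\|FG\|=O(\|F\|\,\|G\|)$.
- If $F_j=O_2(e)$, then $\sum_{j\in I}z_jF_j=O(e)$.
- If $F=O(e)$, then $\partial_jF=O_2(e)$.

The coefficient of $\mu$ in $\varphi^\sharp$ is $(\ell\varphi)^\sharp$, evaluated with the outer variables at $0$. Since $\ell=s-w_T\cdot x_T$, we get
$$\|\varphi^\sharp\|=O(\|\varphi\|_{k+1}+\|s\varphi\|_k).$$
Since $b^0-b_H=O(1)$, a quotient $F$ satisfies $|\nabla F|_\circ=O(|\nabla F|+|\partial_\mu F|)$.

*Expansions.* Let
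$$P=\Psi'(s)^\sharp,\quad Q=\Psi''(s)^\sharp,\quad N_0=(f-\Psi(s))^\sharp,\quad N_1=(sf-\Psi_1(s))^\sharp .$$
By Lemma 1, the series $P$, $1/P$ and $Q$ are $O(1)$, while $N_0=O(\tau)$ and $N_1=O(\tau^2)$.

Write $\varphi=\mathsf E_j\varphi+x_j\mathsf D_j\varphi$, with both parts independent of $x_j$. Then
$$\rho_j(\mathsf D_j\varphi)^\sharp=\partial_j\varphi^\sharp,\qquad(\mathsf E_j\varphi)^\sharp=\varphi^\sharp-z_j\partial_j\varphi^\sharp .$$
Let $Y_j=\rho_j(s_{-j}\mathsf D_jf)^\sharp$, and note that $s_{-j}\mathsf D_jf=\mathsf D_j(sf)-w_j\mathsf E_jf$.

For $j\in I$, Taylor's theorem gives
$$\mathsf D_j\Psi(s)=w_j\mathsf E_j\Psi'(s)+O(|w_j|^3),$$
$$\mathsf D_j\Psi_1(s)-w_j\mathsf E_j\Psi(s)=-\tfrac13w_j^3\Psi''(s)+O(w_j^4).$$
The remainders are averages of terms $\Psi^{(i)}(s_{-j}+r)$ with $|r|\le|w_j|$, possibly multiplied by $x_j$. So Lemma 1(a) bounds them in our norm. Hence
$$R_j=a_jP-a_jz_j\partial_jP+\partial_jN_0+O(|w_j|^3),\tag{9}$$
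$$Y_j=-a_jN_0+a_jz_j\partial_jN_0+\partial_jN_1-\tfrac13a_j^2b_jQ+O(w_j^4).\tag{10}$$
In the same way, $\partial_jP=a_jQ+O(w_j^2)$ and $\partial_jQ=a_j\Psi'''(s)^\sharp+O(w_j^2)$.

In particular, $R_j=a_jP+O_2(u)$ and $Y_j=-a_jN_0+O_2(u^2)$. On $I_\tau$ these hold with $\tau$ in place of $u$. Therefore
$$B=P+O(\tau),\qquad W:=\sum_j\xi_j(Y_j+a_jz_jR_j)=-N_0+O(\tau^2).$$
Together with (6), this gives $U_j-\chi_j=O_2(u)$. For each single $j\in I$, it gives $U_j-\chi_j=O(\tau+u^2)$.

Apply (8) to $\rho_j\mathsf D_jf$, for which the left side is $Y_j+a_jz_jR_j$. The quotient rule gives
$$\partial_bU_j=\frac{Y_j}B-\frac{R_jW}{B^2}+a_jz_jU_j+\sum_{l\in I}a_lz_l^2\,\partial_lU_j .\tag{11}$$
The terms with $l\notin I$ have been dropped because they have degree two in the outer variables.

*Constraint (P1).* The first part is Lemma 4. Since $\partial_\xi B=Q+O(\tau)$, we have
$$|\nu+\nabla(Q/P)(0)|_\circ=O(\tau).\tag{12}$$
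By Lemma 1(a), $\mathbb E[s\Psi'(s)]=O(\tau)$ and $\mathbb E[s\Psi''(s)]=-\omega+O(\tau)$. So (8) at $z=0$ gives $\partial_b(Q/P)(0)=-1+O(\tau)$. Thus $\nu\cdot b=1+O(\tau)$.

*Constraint (P3).* The leading parts $\mp a_jN_0/B$ of the first two terms of (11) cancel. Hence $\partial_bU_j-\chi_j^2z_j=O_2(u^2)$. Put
$$V_y=\sum_jy_j(\partial_bU_j-\chi_j^2z_j),\qquad m_y=\sum_jy_j\chi_j^2b_j .$$
Then $m_y=O(u^2|y|)$, and
$$\mathrm{Res}_d(y,b)=\int_0^1[\nabla V_y]_d(\lambda y)\,d\lambda-\tfrac13m_y\nu .\tag{13}$$
Taking $u=K\tau$ proves (P3).

*A sharper expansion.* Let $y\in\mathbb R^I$ satisfy $y\cdot\chi=0$. In this paragraph the constants may depend on a bound for $|y|$. By (6), $a\cdot y=O(u)$. So $\partial_yP$, $\partial_yQ$ and $U_y:=\sum_jy_jU_j$ are all $O(u)$.

Put $e_y=u^3+\min(u\tau,\ \|y\|_\infty u^2)$. From (6), (9), (10) and the two bounds on $U_j-\chi_j$,
$$\begin{aligned}
\sum_jy_jR_j&=(a\cdot y)P+\partial_yN_0+O(u^2),\\
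\sum_jy_jY_j&=-(a\cdot y)N_0+\partial_yN_1-\tfrac13m_yQ+O(e_y),\\
\sum_jy_jz_j(a_jU_j-\chi_j^2)&=O(e_y).
\end{aligned}$$
Substitute these into (11). The terms containing $a\cdot y$ cancel. The remaining terms in $N_0$ and $N_1$ are $\partial_yN_1/P+N_0\,\partial_yN_0/P^2$. Up to $O(u\tau^2)$, this equals $\partial_y\Pi$, where
$$\Pi=\frac{N_1}P+\frac{N_0^2}{2P^2}=O(\tau^2).$$
We obtain
$$V_y=-\frac{m_y}3\,\frac QP+\partial_y\Pi+\sum_{l\in I}a_lz_l^2\,\partial_lU_y+O(e_y).\tag{14}$$

*Constraint (P2).* Take $|y|=1$ and the gradient of (14) at $z=0$. The sum over $l$ contributes nothing. By (12) and (13), $|\mathrm{Res}_0(y,b)|_\circ=O(u\tau+u^3)$. Only an absolute truncation degree was used, so the constant does not depend on $K$.

*Constraint (P4).* Take $u=K\tau$ and $y\in\mathcal Y$. Then $|y|\le K$ and $\|y\|_\infty\le K^2\tau$, so $e_y=O_K(\tau^3)$. Insert (14) into (13).

Because $\partial_y(Q/P)=O_{K,d}(\tau)$, the first term of (14) cancels $-\frac13m_y\nu$ up to $O_{K,d}(\tau^3)$. At $z=\lambda y$ we have $\max_l|a_lz_l|=O_K(\tau^2)$. Also $U_y=O_{K,d}(\tau)$. So the gradient of the third term contributes $O_{K,d}(\tau^3)$.

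The second term integrates exactly, which gives
$$\mathrm{Res}_d(y,b)=[\nabla\Pi]_{d+1}(y)-\nabla\Pi(0)+O_{K,d}(\tau^3).$$

It remains to bound the main term independently of $K$. Since $\partial_yP=O_{K,d}(\tau)$, we may freeze $P$ and its first derivatives along the line $z=\lambda y$ at their values at $0$. This costs $O_{K,d}(\tau^3)$. The gradient of $\Pi$ in $(z,\mu)$ then becomes a polynomial $\Gamma(\lambda)$, built from $N_0$, $N_1$ and their first derivatives at $\lambda y$.

Lemma 1(c) bounds the values and the $z$-derivatives of $N_0$ and $N_1$. It also bounds their $\mu$-derivatives through (8), since $|b_T|=O(1)$ and $a\cdot y=O_K(\tau)$. Therefore:

- $|\Gamma(0)|$ and $|\Gamma(1)|$ are $O(\tau^2)$, with a constant independent of $K$ and $d$.
- $|\Gamma(\lambda)|=O_K(\tau^2)$ for complex $\lambda$ with $|\lambda|\le2$.

By Cauchy's estimate, truncating $\Gamma$ at degree $d+1$ changes $\Gamma(1)$ by $O_K(2^{-d}\tau^2)$. Choosing $d$ large and then $\tau_0$ small proves (P4). ∎

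**Lemma 6.** *Let $v$ satisfy (P1), (P2) and (P4) with $3C_2$ in place of $C_2$. Let $J=\{j:\tau\le|\chi_j|\le\tau_0\}$. Then there is $\kappa\in\mathbb R$ with*
$$\sum_{j\in J}\big|\hat f_j^{\,2}-\chi_jv_j-\kappa\big|=O(1/K+\tau_0).$$

*Proof.* Put $\Delta_j=\chi_j(b_j-v_j)$. Let $y$ be supported on $I_u$, and let $i\in\{0,d\}$. The symmetry of $M_i(y)$ and (P1) give
$$v\cdot\mathrm{Res}_i(y,b)-b\cdot\mathrm{Res}_i(y,v)=\tfrac23\sum_jy_j\chi_j\Delta_j+O(\tau u^2|y|).\tag{15}$$
By (P1), we also have $|v\cdot r|,|b\cdot r|=O(|r|_\circ)$ for every vector $r$.

From (P4) and (15), $|\sum_jy_j\chi_j\Delta_j|=O(\tau^2)$ on $\mathcal Y$. By linear programming duality, the maximum of this sum over $\mathcal Y$ is $K\min_\kappa\sum_{I_{K\tau}}\chi_j^2|\Delta_j-\kappa|$. So for some $\kappa$,
$$\sum_{j\in I_{K\tau}}\chi_j^2|\Delta_j-\kappa|=O(\tau^2/K).\tag{16}$$
The coordinates with $\tau\le|\chi_j|\le K\tau$ therefore contribute $O(1/K)$ to $\sum|\Delta_j-\kappa|$.

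For each $u$ in (P2), equation (15) shows that $(\chi_j\Delta_j)_{j\in I_u}$ is within $O(u\tau+u^3)$ of some multiple $\kappa_u\chi_{I_u}$. By Cauchy–Schwarz,
$$\sum_{j\in I_u}\chi_j^2|\Delta_j-\kappa_u|=O(u\tau+u^3).$$
Both this sum and (16) include $I_\tau$, so (5) gives $|\kappa_u-\kappa|=O(u\tau+u^3)$. The coordinates with $u/2<|\chi_j|\le u$ thus contribute $O(\tau/u+u)$.

Summing over the dyadic values of $u$ gives $\sum_J|\Delta_j-\kappa|=O(1/K+\tau_0)$. Finally, $\chi_jb_j=\hat f_jw_j$, and (6) gives $\sum_J|\hat f_jw_j-\hat f_j^{\,2}|=O(\tau_0)$. ∎

**Lemma 7.** *A vector $v$ as in Lemma 6 can be found in polynomial time.*

*Proof.* Run the ellipsoid method on (P1)–(P4) with doubled constants. By Lemma 5, the feasible set contains a ball of inverse polynomial radius around $b$. Constraints (P1)–(P3) are norm or singular value bounds, and can be separated directly.

For (P4) we use low-dimensional projection, in the spirit of de la Vega et al. (2005). Suppose $v$ has passed (P3). Write each homogeneous part of $\mathrm{Res}_d(\cdot,v)$ as a tensor that is symmetric in its $y$-indices, and flatten it along one such index.

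Let $\mathcal V$ be the span of the singular vectors, on that index, whose singular value is at least $\beta\tau^2$. By (P3), $\dim\mathcal V=O_{K,d}(\beta^{-2})$. Replace $y\in\mathcal Y$ by its projection onto $\mathcal V$, one index at a time. This changes the residual by $O_{K,d}(\beta\tau^2)$. The residual is also $O_{K,d}(\tau^2)$-Lipschitz on the ball $|y|\le K$.

Cover that ball in $\mathcal V$ by a bounded number of small cubes. For each cube, use linear programming to find a point of $\mathcal Y$ that projects into it, if one exists. For small enough $\beta$ and cubes, these points approximate the maximum in (P4) within $C_2\tau^2$.

So we either find a violated constraint, which gives a cutting plane, or certify (P4) with constant $3C_2$ and stop. ∎

#### Step 5: The algorithm

Take $\varepsilon'$ from Fact 1 and set $\eta=\gamma\varepsilon'/3$. Choose $K$, $d$ and $\tau_0$, in this order, so that the lemmas apply and the error in Lemma 6 is at most $\eta^2$.

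1. At most $\tau_0^{-2}$ coordinates lie outside $I_{\tau_0}$. Use Proposition 2 to estimate their Chow parameters with total squared error at most $\eta^2$. Use it also to estimate $\sum_{I_{\tau_0}}\hat f_j^{\,2}$ within $\eta^2$, and call this estimate $S$. Estimate $\mathbb Ef=h(0)$ within $\eta$.

2. If $\sum_{I_{\tau_0}}\chi_j^2<\eta^2$, set $J=\emptyset$. Otherwise let $\tau$ be the least value satisfying (5), and define $J$ as in Lemma 6. Estimate $\hat f_j$ by $0$ on $I_{\tau_0}\setminus J$. These coordinates have $\sum\hat f_j^{\,2}\le\eta^2/\gamma^2$.

3. If $J\neq\emptyset$, compute $v$ by Lemmas 4 and 7. Choose $\kappa'$ so that $\sum_J(\chi_jv_j+\kappa')=S$. For $j\in J$, estimate $\hat f_j$ by $\operatorname{sign}(\chi_j)\sqrt{(\chi_jv_j+\kappa')_+}$.

4. Apply Fact 1 to the estimated vector.

In item 3, $S$ is within $2\eta^2/\gamma^2$ of $\sum_J\hat f_j^{\,2}$. Lemma 6 then gives $|J|\,|\kappa-\kappa'|\le3\eta^2/\gamma^2$. Hence
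$$\sum_{j\in J}|\hat f_j^{\,2}-\chi_jv_j-\kappa'|\le4\eta^2/\gamma^2 .$$
We have $(\sqrt t-\sqrt{t'_+})^2\le|t-t'|$ for $t\ge0$. So the total squared error of the estimated vector is at most $7\eta^2/\gamma^2<\varepsilon'^2$, as Fact 1 requires.

It remains to account for sampling. The algorithm reads only coefficients of $h$ of bounded degree, and the values in (7). For those values $|z|^2=O(\log n)$, since $\tau\ge\eta/\sqrt n$. The estimator in (1) has variance at most $e^{|z|^2}$. Polynomially many examples therefore give all these numbers to any prescribed inverse polynomial accuracy, with probability $0.99$.

We define $I_u$, $\xi$ and $H$ from the estimate of $\chi$. Steps 3 and 4 use only that this estimate is within $\tau^5$ of $(\rho_j\hat f_j)_j$. The other sampling errors are absorbed in the same way as the perturbation after Lemma 4. This proves Theorem 2. ∎

## B Details of counter examples

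### B.1 Example 1

The probabilities $\Pr[f=1\mid\tilde x]$ are $0.49$, $0.21$, $0.21$ and $0.09$. All are below $1/2$, so the constant $0$ is the unique minimizer of the corrupted $0$-$1$ risk.

The corrupted least squares fit is $\frac14+0.1(x_1+x_2)$. It is at most $0.45$, so thresholding at $1/2$ again gives the constant $0$. This classifier has clean risk $1/4$.

On clean data both losses give risk $0$. In particular, the clean least squares fit is $\frac14+\frac14(x_1+x_2)$, which exceeds $1/2$ only at $(1,1)$.

### B.2 Example 2

The two weight vectors have cosine $4/5$. By the central limit theorem, the classifiers disagree with probability tending to $\arccos(4/5)/\pi\approx0.205$.

In both models $\tilde x$ is uniform. Given $\tilde x$, the score $s$ is a sum of independent bounded terms, with mean $\sum_j\tilde x_j$ and variance $3n/2$ in both models. By Berry–Esseen, the two values of $\Pr[f=1\mid\tilde x]$ differ by $O(n^{-1/2})$.

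Now let $x$ be standard Gaussian and $\tilde x_j=\rho_jx_j+\sqrt{1-\rho_j^2}\,G_j$, with independent standard Gaussians $G_j$. Given $\tilde x$, the score is exactly Gaussian with the same mean and variance as above. The two corrupted distributions therefore coincide.
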